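\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[hidelinks]{hyperref}
\usepackage{parskip}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PPtwo}{\mathcal{P}_2(\R^d)}
\newcommand{\Adm}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Hlip}{\textup{(}\(\boldsymbol{H_{lip}}\)\textup{)}}
\newcommand{\Hell}{\textup{(}\(\boldsymbol{H_{ell}}\)\textup{)}}
\newcommand{\Hadd}{\textup{(}\(\boldsymbol{H_{add}}\)\textup{)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
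\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumptions}{Assumptions}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{The Critical Discount Rate in Infinite Time Horizon Control of McKean-Vlasov SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For bounded Lipschitz data, Rud\`a characterized the value function of a discounted McKean-Vlasov control problem on \(\R^d\) as the unique bounded \(W_1\)-Lipschitz viscosity solution to a Hamilton-Jacobi-Bellman equation, provided that the discount rate is sufficiently large. We study how large it has to be when the noise is non-degenerate. Let \(M\) bound the drift, let \(L\) be its Lipschitz constant in the measure and let \(\nu\) be the intensity of an additive noise. In dimension at least two, the worst-case critical rate for Lipschitz continuity is asymptotic to \((M^2L^2/\pi\nu^2)^{1/3}\) as \(L\to0\), the other constants being fixed. The upper bound also holds for controlled, uniformly elliptic diffusion coefficients which do not depend on the measure. The lower bound comes from explicit examples, in which the equation has no bounded Lipschitz solution. For additive noise, in every dimension and for all values of the parameters, we also determine the critical rate up to universal multiplicative constants. This last result relies on a coupling obtained by enlarging the filtration with the time at which a Girsanov density attains its maximum.
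\end{abstract}

\section{Introduction}
Consider the controlled McKean-Vlasov equation in \(\R^d\)
\begin{equation}\label{State}
dX_t=b(X_t,\Prob_{X_t},\alpha_t)\,dt+\sigma(X_t,\alpha_t)\,dB_t,\qquad X_0=\xi,
\end{equation}
together with the value function
\begin{equation}\label{Value}
v(\mu)=\sup_{\alpha}\E\bigg[\int_0^{+\infty}e^{-\beta t}f(X_t,\Prob_{X_t},\alpha_t)\,dt\bigg],\qquad \mu=\Prob_\xi,
\end{equation}
where the supremum runs over open loop controls and \(\beta>0\) is the discount rate. The data are bounded and Lipschitz, the measure argument being equipped with the Wasserstein distance \(W_1\). We ask for which \(\beta\) the function \(v\) inherits the Lipschitz property.

The question comes from the work of Rud\`a \cite{Ruda}, which extends the dynamic programming approach of \cite{CossoExistence} to the infinite horizon. Using the parabolic comparison theory developed in \cite{CossoUniqueness,CheungTaiQiu,BCEQTZ}, Theorem 5.14 in \cite{Ruda} identifies \(v\) as the only bounded and \(W_1\)-Lipschitz viscosity solution to an elliptic Hamilton-Jacobi-Bellman (HJB) equation. That theorem requires \(\beta\) to be sufficiently large. The requirement enters through Lemma 5.13 in \cite{Ruda}, where the Lipschitz continuity of \(v\) is obtained by driving two solutions with the same noise. If the noise is additive and \(b\) has Lipschitz constants \(K\) in \(x\) and \(L\) in \(\mu\), this coupling leads to the condition \(\beta>K+L\).

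Without noise, such a restriction is classical and cannot be avoided, see Chapter III in \cite{Bardi}; a recent instance in robust control is in \cite{Gim}. With non-degenerate noise and no interaction it disappears, as one sees from the reflection coupling or from the equivalent Ishii-Lions method \cite{PorrettaPriola}. Reflection and sticky couplings also give bounds, uniform in time, for McKean-Vlasov equations \cite{EberleZimmer,DEGS} and mean field game systems \cite{CCDE}. These results need a drift which is dissipative at large distances, together with a smallness condition on the interaction. Cormier \cite{Cormier} gives a criterion for the local stability of a given invariant measure. The bounded drifts of \cite{Ruda} provide no confinement, and we are not aware of a sharp threshold for this class, even in the absence of control.

\textbf{Our contribution:} We show that non-degenerate noise does not remove the condition on \(\beta\), however weak the interaction is, and we find its size. Let \(|b|\le M\) and \(\sigma\sigma^T\geq\nu^2I\), and set
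\begin{equation}\label{Lambda0}
\lambda_0:=\bigg(\frac{M^2L^2}{\pi\nu^2}\bigg)^{1/3}.
\end{equation}
We prove that \(v\) is Lipschitz for \(\beta>\lambda_0+CL\), where \(C\) depends only on \(d\) and on \(\sup|\sigma|/\nu\). Conversely, let \(d\geq2\) and \(\kappa\in(0,1)\). For all small \(L\) we construct a problem with \(\sigma=\nu I\) whose value is not Lipschitz for any \(\beta<\kappa\lambda_0\). Thus the power \(2/3\) and the constant \(\pi^{-1/3}\) are both optimal. The power has a simple explanation. An error \(w\) in the law perturbs the drift by \(Lw\). Within a time \(t\), the noise hides this perturbation for all but a fraction \(Lw\sqrt t/\nu\) of the agents, and these can travel a distance \(Mt\). The error is therefore reproduced when \(LMt^{3/2}/\nu\) is of order one.

For \(\sigma=\nu I\) we also describe the whole transition between this regime and the noiseless one. In every dimension and for all positive \(K,L,M,\nu\), the critical rate is comparable, with universal constants, to \(L+\Lambda\), where
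\begin{equation}\label{BigLambda}
\Lambda:=\min\bigg\{K,\ \frac{\log(1+\lambda_0T_*)}{T_*}\bigg\},\qquad T_*:=\frac1K\log\bigg(e+\frac KL\bigg).
\end{equation}
The upper bound needs a single coupling which enjoys both the Girsanov estimate and the Gronwall estimate, and which keeps an arbitrary open loop control admissible. We obtain it from the enlargement formula of Nikeghbali and Yor \cite{NY}, which extends Williams' decomposition at the maximum \cite{Williams}. Couplings which keep two processes with different drifts together for as long as possible are studied in \cite{MEXIT,HummelJaffe}; here we also need to control what happens after the separation.

Section \ref{SecSetting} contains the assumptions and the statements. The two upper bounds are proved in Section \ref{SecUpper} and the counterexamples are built in Section \ref{SecLower}. In Section \ref{SecHJB} we match the bounds and draw the consequences for the HJB equation. Two technical proofs are deferred to Appendix \ref{App}.

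\section{Setting and main results}\label{SecSetting}
\subsection{Notation and assumptions}
We write \(|\cdot|\) for the Euclidean and Frobenius norms, \(\mu(\varphi)\) for \(\int\varphi\,d\mu\), and \([y]_R:=\max\{-R,\min\{y,R\}\}\). The set \(\PPtwo\) consists of the probability measures with \(\|\mu\|_2^2:=\mu(|\cdot|^2)<+\infty\). Recall that \(W_1(\mu,\mu')\) is the supremum of \(\mu'(\varphi)-\mu(\varphi)\) over the \(1\)-Lipschitz functions \(\varphi\), and that \(W_1\le W_2\). The symbol \(\NN\) denotes a standard Gaussian variable or vector.

The probabilistic setting is that of \cite{Ruda}. The space \((\Omega,\FF,\Prob)\) carries an \(m\)-dimensional Brownian motion \(B\) and an independent uniform variable \(U\), which generate the augmented filtration \(\F=(\FF_t)_{t\ge0}\). Initial conditions belong to \(L^2(\FF_0)\). The class \(\Adm\) consists of the \(\F\)-predictable processes with values in a compact subset \(A\) of a Euclidean space.

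\begin{assumptions}[\(\boldsymbol{H_{lip}}\)]
The functions \(b,\sigma,f\) are continuous in \(a\). Moreover, for all values of the arguments:
\begin{enumerate}
\item[(i)] \(|b|\le M\) and \(|b(x,\mu,a)-b(x',\mu',a)|\le K|x-x'|+LW_1(\mu,\mu')\);
\item[(ii)] \(|\sigma|\le S\) and \(|\sigma(x,a)-\sigma(x',a)|\le\Sigma|x-x'|\);
\item[(iii)] \(f\) is bounded, and it is Lipschitz in \((x,\mu)\) for the distance \(W_1\), uniformly in \(a\).
\end{enumerate}
\end{assumptions}
\begin{assumptions}[\(\boldsymbol{H_{ell}}\)]
\(\sigma\sigma^T\ge\nu^2I\) for some \(\nu>0\).
\end{assumptions}
\begin{assumptions}[\(\boldsymbol{H_{add}}\)]
\(m=d\) and \(\sigma=\nu I\) for some \(\nu>0\).
\end{assumptions}

Under \Hlip, for every \(\beta>0\), the supremum over \(\Adm\) in \eqref{Value} depends only on the law of \(\xi\) (Theorem 4.3 in \cite{Ruda}). Hence \(v\) is a well defined bounded function on \(\PPtwo\).

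\begin{definition}
Fix \(d\geq1\) and \(K,L,M,\nu>0\), and consider all the problems satisfying \Hlip{} and \Hadd{} with these constants.
\begin{enumerate}
\item[(i)] The critical discount rate \(\beta^*_d(K,L,M,\nu)\) is the infimum of the numbers \(\bar\beta\ge0\) such that, in each of these problems, \(v\) is \(W_1\)-Lipschitz for every \(\beta>\bar\beta\).
\item[(ii)] For \(\lambda>0\), one of these problems is a \(\lambda\)-example if \(b=b(x,\mu)\), \(f=f(\mu)\), and there are \(\bar\mu,\mu^\eps\in\PPtwo\) such that \(W_2(\mu^\eps,\bar\mu)\le\eps\) and
\[
\liminf_{\eps\to0^+}\ \eps^{-\beta/\lambda}\big(v(\mu^\eps)-v(\bar\mu)\big)>0\qquad\text{for every }\beta>0.
\]
\end{enumerate}
\end{definition}
In a \(\lambda\)-example, \(v\) is not H\"older continuous with any exponent larger than \(\beta/\lambda\), either for \(W_1\) or for \(W_2\). In particular it is not Lipschitz for any \(\beta<\lambda\), so that \(\beta^*_d\ge\lambda\). A \(\lambda\)-example is also a \(\lambda'\)-example for \(\lambda'<\lambda\).

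\subsection{Main results}
\begin{theorem}[Upper bound]\label{ThmUpper}
Assume \Hlip{} and \Hell, and set
\[
\lambda_1:=\lambda_0+\Big(1+\frac{S\sqrt d}{\nu}\Big)L .
\]
If \(\beta>\lambda_1\), then \(v\) is \(W_1\)-Lipschitz. If \(0<\beta\le\lambda_1\), then \(v\) is \(W_1\)-H\"older continuous with every exponent smaller than \(\beta/\lambda_1\).
\end{theorem}
The number \(\lambda_1\) does not involve \(K\) or \(\Sigma\). For weak interactions and \(d\ge2\), both conclusions are asymptotically optimal.

\begin{theorem}[Sharp constant]\label{ThmSharp}
Let \(d\ge2\), \(K,M,\nu>0\) and \(\kappa\in(0,1)\). For every sufficiently small \(L>0\) there exists a \(\kappa\lambda_0\)-example. Consequently,
\[
\lim_{L\to0^+}\ L^{-2/3}\,\beta_d^*(K,L,M,\nu)=\bigg(\frac{M^2}{\pi\nu^2}\bigg)^{1/3}.
\]
\end{theorem}

\begin{theorem}[All regimes]\label{ThmAll}
There is a universal constant \(c_0>0\) such that, for all \(d\ge1\) and \(K,L,M,\nu>0\), with \(\Lambda\) as in \eqref{BigLambda},
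\begin{equation}\label{TwoSided}
c_0(L+\Lambda)\le\beta_d^*(K,L,M,\nu)\le17(L+\Lambda),
\end{equation}
and a \(c_0(L+\Lambda)\)-example exists. Furthermore, for every \(p>0\),
\begin{equation}\label{SmallNoise}
\lim_{\nu\to0^+}\beta^*_d(K,\nu^p,M,\nu)=K(1-p)^+ .
\end{equation}
\end{theorem}

\begin{remark}
Since \(\Lambda/\lambda_0\to1\) as \(L\to0\), the order \(L^{2/3}\) is also correct for \(d=1\). We do not identify the optimal constant in that case. \qed
\end{remark}

\section{Upper bounds for the critical rate}\label{SecUpper}
\subsection{Preliminary considerations}\label{SecPrelim}
Throughout this section \Hlip{} and \Hell{} are in force. A \emph{weak solution} on \([0,T_0]\) is a pair \((X',\alpha')\), defined on any filtered probability space carrying a Brownian motion \(B'\) of its filtration, such that \(\alpha'\) is progressive and \(A\)-valued, \(X'_0\) is square integrable, and \(X'\) is an adapted solution to \eqref{State} with \(B'\) and \(\alpha'\) in place of \(B\) and \(\alpha\). We denote its expectation by \(\E'\) and the law of \(X'_t\) by \(\mu'_t\).

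\begin{lemma}\label{LemmaWeak}
Every weak solution on \([0,T_0]\) satisfies
\[
\E'\bigg[\int_0^{T_0}e^{-\beta t}f(X'_t,\mu'_t,\alpha'_t)\,dt\bigg]\le v(\mu'_0)+\frac{\|f\|_\infty}{\beta}e^{-\beta T_0}.
\]
\end{lemma}
This is a simple case of the equivalence between weak and strong formulations \cite{Lacker,DPT}. A proof is included in Appendix \ref{App}.

\begin{definition}
Let \(\lambda>0\). The dynamics is \(\lambda\)-stable if there is a constant \(C\) with the following property. Take any \(T_0>0\), \(\xi,\xi'\in L^2(\FF_0)\) and \(\alpha\in\Adm\), let \(X\) solve \eqref{State} and put \(\mu_t=\Prob_{X_t}\). Then there is a weak solution on \([0,T_0]\) with \(\mu_0'=\Prob_{\xi'}\) such that
\[
W_1(\mu_t,\mu'_t)+\big|\E'[h(X'_t,\alpha'_t)]-\E[h(X_t,\alpha_t)]\big|\le Ce^{\lambda t}\,\E|\xi-\xi'|
\]
for all \(t\le T_0\) and all Borel functions \(h\) which are bounded by \(1\) and \(1\)-Lipschitz in \(x\).
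\end{definition}

\begin{lemma}\label{LemmaStable}
If the dynamics is \(\lambda\)-stable, then \(v\) is \(W_1\)-Lipschitz for \(\beta>\lambda\), and \(W_1\)-H\"older continuous with exponent \(\beta/\lambda\) for \(\beta<\lambda\).
\end{lemma}
\begin{proof}
Given \(\mu,\mu'\in\PPtwo\), realize an optimal coupling \((\xi,\xi')\) as a function of \(U\), so that \(\eps:=\E|\xi-\xi'|=W_1(\mu,\mu')\). Compare the gain of an arbitrary \(\alpha\in\Adm\) with that of the corresponding weak solution, apply Lemma \ref{LemmaWeak} and let \(T_0\to+\infty\). This gives
\[
v(\mu)-v(\mu')\le C\int_0^{+\infty}e^{-\beta t}\min\{1,\eps e^{\lambda t}\}\,dt .
\]
The right hand side is at most a multiple of \(\eps\) if \(\beta>\lambda\), and of \(\eps^{\beta/\lambda}\) if \(\beta<\lambda\). The roles of \(\mu\) and \(\mu'\) can be exchanged.
\end{proof}

Our two proofs of stability start from the same construction. Fix \(T_0,\xi,\xi',\alpha\) and put \(\eps:=\E|\xi-\xi'|\). From now on, \(C\) denotes constants which do not depend on these four objects or on \(t\).

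We first absorb the dependence of \(\sigma\) on \(x\) by means of a restoring drift, as in the generalized couplings of \cite{HMS}. Let \(\Pi\) be the projection on the closed unit ball, set \(k:=\frac12\Sigma\max\{\Sigma,2S\}\) and let \(\Delta\) solve
\[
d\Delta_t=-k\Pi(\Delta_t)\,dt+\big(\sigma(X_t+\Delta_t,\alpha_t)-\sigma(X_t,\alpha_t)\big)dB_t,\qquad\Delta_0=\xi'-\xi .
\]
The squared norm of the diffusion coefficient is at most \(2k|\Delta_t|\min\{1,|\Delta_t|\}=2k\,\Delta_t\cdot\Pi(\Delta_t)\). By It\^o's formula, \(|\Delta|^2\) is a supermartingale. Hence
\begin{equation}\label{DeltaBound}
\E[|\Delta_t|^2\mid\FF_0]\le|\xi-\xi'|^2,\qquad\E|\Delta_t|\le\eps .
\end{equation}
Under \Hadd{} we take \(\Sigma=k=0\), so that \(\Delta\) is constant in time.

Set \(Y:=X+\Delta\) and \(\sigma^+:=\sigma^T(\sigma\sigma^T)^{-1}\). The operator norm of \(\sigma^+\) is at most \(1/\nu\). For a \(W_1\)-continuous flow \(\eta=(\eta_t)_{t\le T_0}\) in \(\PPtwo\), define
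\begin{align*}
\theta^\eta_t&:=\sigma^+(Y_t,\alpha_t)\big(b(Y_t,\eta_t,\alpha_t)-b(X_t,\mu_t,\alpha_t)+k\Pi(\Delta_t)\big),\\
Z^\eta_t&:=\exp\bigg(\int_0^t\theta^\eta_s\cdot dB_s-\frac12\int_0^t|\theta^\eta_s|^2ds\bigg).
\end{align*}
Then
\begin{equation}\label{EqY}
dY_t=b(Y_t,\eta_t,\alpha_t)\,dt+\sigma(Y_t,\alpha_t)\big(dB_t-\theta^\eta_t\,dt\big),\qquad Y_0=\xi'.
\end{equation}
Writing \(\mu\) for the reference flow \((\mu_t)\), we also have
\begin{equation}\label{ThetaBounds}
|\theta^\eta_t|\le\frac{2M+k}\nu,\qquad|\theta^\mu_t|\le\frac{K+k}\nu|\Delta_t|,\qquad|\theta^\eta_t-\theta^{\tilde\eta}_t|\le\frac L\nu W_1(\eta_t,\tilde\eta_t).
\end{equation}

Let \(c:=M\sqrt{T_0}+S\), and let \(\KK\) be the set of flows such that
\[
\|\eta_t\|_2\le\|\xi'\|_{L^2}+c\sqrt{T_0},\qquad W_1(\eta_s,\eta_t)\le c|t-s|^{1/2}\qquad(s,t\le T_0).
\]
The set \(\KK\) is convex. By Ascoli's theorem it is compact for the distance \(\sup_tW_1\), which is induced by a norm. It contains the flow of laws of every It\^o process with initial law \(\Prob_{\xi'}\), drift bounded by \(M\) and diffusion coefficient bounded by \(S\).

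In both proofs, the flow \(\mu'\in\KK\) of the weak solution will be provided by Schauder's theorem. We will then use the notation
\[
w(t):=W_1(\mu_t,\mu'_t),\qquad\|w\|_\lambda:=\sup_{t\le T_0}e^{-\lambda t}w(t)<+\infty,
\]
together with the bound
\begin{equation}\label{at}
a_t:=\frac L\nu\bigg(\int_0^tw(s)^2ds\bigg)^{1/2}\le\frac{L}{\nu\sqrt{2\lambda}}\,\|w\|_\lambda\,e^{\lambda t}.
\end{equation}

\subsection{Changing the probability measure}
\begin{proof}[Proof of Theorem \ref{ThmUpper}]
By Lemma \ref{LemmaStable}, it is enough to prove \(\lambda\)-stability for every \(\lambda>\lambda_1\).

\textbf{1)} \emph{The weak solution.} Let \(\Q^\eta:=Z^\eta_{T_0}\Prob\), and let \(\Phi(\eta)\) be the flow of laws of \(Y\) under \(\Q^\eta\). By \eqref{EqY} and Girsanov's theorem, \(\Phi\) maps \(\KK\) into itself. By \eqref{ThetaBounds}, the map \(\eta\mapsto Z^\eta_{T_0}\) is continuous with values in \(L^2\). Moreover,
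\[
W_1\big(\Phi(\eta)_t,\Phi(\tilde\eta)_t\big)\le\|Y_t\|_{L^2}\,\|Z^\eta_{T_0}-Z^{\tilde\eta}_{T_0}\|_{L^2}.
\]
So \(\Phi\) is continuous and has a fixed point \(\mu'\). Under \(\Q^{\mu'}\), whose expectation we denote by \(\E'\), the pair \((Y,\alpha)\) is a weak solution with initial law \(\Prob_{\xi'}\).

\textbf{2)} \emph{Total variation.} Set \(z(t):=\E|Z^{\mu'}_t-1|\). Pinsker's inequality, applied conditionally on \(\FF_0\), together with \eqref{DeltaBound} and \eqref{ThetaBounds}, gives
\[
\E|Z^\mu_t-1|\le\E\bigg[\E\Big[\int_0^t|\theta^\mu_s|^2ds\,\Big|\,\FF_0\Big]^{1/2}\bigg]\le C\eps\sqrt t .
\]
Under \(\Q^\mu\), the ratio \(Z^{\mu'}/Z^\mu\) is the stochastic exponential of a continuous martingale whose bracket at time \(t\) is at most \(a_t^2\). Write this martingale as a time-changed Brownian motion \(W\), and apply optional stopping to the submartingale \(|e^{W_r-r/2}-1|\). We obtain
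\[
\E|Z^{\mu'}_t-Z^\mu_t|\le\E\big|e^{a_t\NN-a_t^2/2}-1\big|=2\,\Prob\Big(|\NN|\le\frac{a_t}2\Big)\le\sqrt{\frac2\pi}\,a_t .
\]
Therefore, by \eqref{at},
\begin{equation}\label{TV}
z(t)\le C\eps\sqrt t+\frac{L}{\nu\sqrt{\pi\lambda}}\,\|w\|_\lambda\,e^{\lambda t}.
\end{equation}
If \(h\) is bounded, and Lipschitz in \(x\), then adding and subtracting \(\E[h(Y_t,\alpha_t)]\) yields
\begin{equation}\label{Testh}
\big|\E'[h(Y_t,\alpha_t)]-\E[h(X_t,\alpha_t)]\big|\le\|h\|_\infty\,z(t)+\Lip_x(h)\,\eps .
\end{equation}

\textbf{3)} \emph{Wasserstein distance.} Let \(\varphi\) be \(1\)-Lipschitz, set \(r:=S/\sqrt\lambda\) and \(\varphi_r(x):=\E[\varphi(x+r\NN)]\). Then \(|\varphi-\varphi_r|\le r\sqrt d\) and \(|\nabla\varphi_r|\le1\). The operator norm of \(\nabla^2\varphi_r\) is at most \(1/r\), and the third derivatives are bounded by \(C\). Hence the functions
\[
h_s(x,a):=b(x,\mu_s,a)\cdot\nabla\varphi_r(x)+\tfrac12\operatorname{tr}\big(\sigma\sigma^T(x,a)\nabla^2\varphi_r(x)\big)
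\]
are bounded by \(M+S^2/(2r)\) and are \(C\)-Lipschitz in \(x\).

Apply It\^o's formula to \(\varphi_r(X)\) under \(\Prob\) and to \(\varphi_r(Y)\) under \(\Q^{\mu'}\). The drift of the first process is \(h_s(X_s,\alpha_s)\). The drift of the second differs from \(h_s(Y_s,\alpha_s)\) by at most \(Lw(s)\). Using \eqref{Testh} for \(h_s\) and for \(\varphi-\varphi_r\), and taking the supremum over \(\varphi\), we find
\[
w(t)\le C\eps(1+t)+r\sqrt d\,z(t)+\int_0^t\Big[\Big(M+\frac{S^2}{2r}\Big)z(s)+Lw(s)\Big]ds .
\]
We insert \eqref{TV} and recall that \(\lambda_0^{3/2}=ML/(\nu\sqrt\pi)\):
\[
\|w\|_\lambda\le C\eps+\bigg[\Big(\frac{\lambda_0}\lambda\Big)^{3/2}+\frac L\lambda\Big(1+\frac{(\sqrt d+\frac12)S}{\nu\sqrt\pi}\Big)\bigg]\|w\|_\lambda\le C\eps+\frac{\lambda_1}{\lambda}\|w\|_\lambda .
\]
Thus \(\|w\|_\lambda\le C\eps\). Stability now follows from \eqref{TV} and \eqref{Testh}.
\end{proof}

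\subsection{Enlarging the filtration}
The previous proof ignores the fact that two nearby trajectories need some time to separate when \(K\) is finite. In order to use it, we keep the measure \(\Prob\) and change the filtration instead.

We rely on the following result (Propositions 2.2 and 2.5 in \cite{NY}). Let \(Z\) be a strictly positive continuous local martingale with \(Z_0=1\) and \(Z_\infty=0\). Let \(\bar Z_t:=\sup_{s\le t}Z_s\) and \(g:=\sup\{t:Z_t=\bar Z_\infty\}\), and let \(\F^g\) be the smallest filtration satisfying the usual conditions which contains \(\F\) and makes \(g\) a stopping time. Then
\begin{equation}\label{Azema}
\Prob(g>t\mid\FF_t)=Z_t/\bar Z_t,
\end{equation}
and, for every continuous \(\F\)-local martingale \(N\), the process
\begin{equation}\label{Enlargement}
N_t-\int_0^{t\wedge g}\frac{d\langle N,Z\rangle_s}{Z_s}+\int_{t\wedge g}^t\frac{d\langle N,Z\rangle_s}{\bar Z_\infty-Z_s}
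\end{equation}
is an \(\F^g\)-local martingale.

\begin{proposition}\label{PropEnlargement}
Assume \Hlip{} and \Hadd. If \(\lambda,T>0\) satisfy
\[
\mathcal R(\lambda,T):=L\int_0^Te^{(K-\lambda)r}dr+\bigg[\frac L\lambda+8\Big(\frac{\lambda_0}\lambda\Big)^{3/2}(1+\lambda T)\bigg]e^{-\lambda T}<1,
\]
then the dynamics is \(\lambda\)-stable.
\end{proposition}
\begin{proof}
\textbf{1)} \emph{The weak solution.} Fix \(\eta\in\KK\) and omit it from the notation. Extend \(\theta\) after \(T_0\) by a fixed unit vector, so that \(Z_\infty=0\). With \(g\) as above, put
\[
\Gamma_s:=\one_{\{g<s\}}\frac{\bar Z_s}{\bar Z_s-Z_s},\qquad F_s:=\nu\,\Gamma_s\theta_s .
\]
We have \(\bar Z_s=\bar Z_\infty\) for \(s>g\). So \eqref{Enlargement} and L\'evy's theorem show that
\[
B'_t:=B_t-\int_0^t(1-\Gamma_s)\theta_s\,ds
\]
is an \(\F^g\)-Brownian motion. Since \(\{g<s\}=\{g\le s\}\cap\{Z_s<\bar Z_s\}\), formula \eqref{Azema} gives \(\E[\Gamma_s\mid\FF_s]=\one_{\{Z_s<\bar Z_s\}}\). By the occupation times formula for \(\bar Z-Z\), the process \(\theta\) vanishes \(ds\otimes d\Prob\)-a.e.\ on \(\{Z=\bar Z\}\). Hence
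\begin{equation}\label{FNorm}
\E|F_s|=\nu\,\E|\theta_s|\qquad\text{for a.e. }s.
\end{equation}
In other words, \(F\) has the same \(L^1\) norm as the drift perturbation \(\nu\theta\), but it vanishes until time \(g\).

Define \(D\) on \([0,T_0]\), path by path, as the solution to
\begin{equation}\label{EqD}
D_t=\int_0^t\big[b(Y_s+D_s,\eta_s,\alpha_s)-b(Y_s,\eta_s,\alpha_s)+F_s\big]ds .
\end{equation}
By \eqref{EqY}, the \(\F^g\)-adapted process \(X':=Y+D\) satisfies
\[
dX'_t=b(X'_t,\eta_t,\alpha_t)\,dt+\nu\,dB'_t,\qquad X'_0=\xi'.
\]
The map \(\eta\mapsto(\Prob_{X'_t})_{t\le T_0}\) sends \(\KK\) into itself, and it is continuous by Lemma \ref{LemmaContinuity} in the Appendix. From now on \(\eta=\mu'\) is a fixed point. Then \((X',\alpha)\) is a weak solution in the filtration \(\F^g\), and
\begin{equation}\label{wD}
w(t)\le\E|X'_t-X_t|\le\eps+\E|D_t| .
\end{equation}

\textbf{2)} \emph{Probability of separation.} Let \(t\le T_0\) and \(N:=\int\theta\cdot dB\). By \eqref{ThetaBounds},
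\begin{equation}\label{ThetaAdd}
\nu|\theta_s|\le K|\xi-\xi'|+Lw(s).
\end{equation}
So \(\langle N\rangle_t\le\hat a^2\), where \(\hat a:=K|\xi-\xi'|\sqrt t/\nu+a_t\) is \(\FF_0\)-measurable. Moreover,
\[
1-\frac{Z_t}{\bar Z_t}\le\log\frac{\bar Z_t}{Z_t}\le\sup_{s\le t}N_s-N_t+\frac12\langle N\rangle_t .
\]
By \eqref{Azema} and Doob's inequality, \(\Prob(g\le t\mid\FF_0)\le\min\{1,2\hat a+\hat a^2/2\}\le3\hat a\). With \eqref{at}, this gives
\begin{equation}\label{Pg}
\Prob(g\le t)\le C\eps\sqrt t+\frac{3L}{\nu\sqrt{2\lambda}}\,\|w\|_\lambda\,e^{\lambda t}.
\end{equation}

\textbf{3)} \emph{Size of the separation.} Both \(F\) and \(D\) vanish up to time \(g\). On \(\{g>t-T\}\), Gronwall's lemma gives \(|D_t|\le\int_{(t-T)^+}^te^{K(t-s)}|F_s|\,ds\). On \(\{g\le t-T\}\), the bound on \(b\) gives \(|D_t|\le2M(t-g)+\int_0^t|F_s|\,ds\). Setting \(k_T(r):=e^{Kr}\) for \(r\le T\) and \(k_T(r):=1\) for \(r>T\), we have in both cases
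\[
|D_t|\le\int_0^tk_T(t-s)|F_s|\,ds+2M(t-g)\one_{\{g\le t-T\}}.
\]
By \eqref{FNorm} and \eqref{ThetaAdd}, \(\E|F_s|\le K\eps+Lw(s)\). The last term is zero for \(t<T\), while for \(t\ge T\)
\[
\E\big[(t-g)\one_{\{g\le t-T\}}\big]=T\,\Prob(g\le t-T)+\int_0^{t-T}\Prob(g\le s)\,ds .
\]
We estimate this with \eqref{Pg}, and we note that
\[
\frac{6ML}{\nu\sqrt2\,\lambda^{3/2}}=3\sqrt{2\pi}\Big(\frac{\lambda_0}\lambda\Big)^{3/2}\le8\Big(\frac{\lambda_0}\lambda\Big)^{3/2}.
\]
The terms containing \(\eps\) grow polynomially in \(t\). We conclude that
\[
e^{-\lambda t}\,\E|D_t|\le C\eps+\mathcal R(\lambda,T)\,\|w\|_\lambda .
\]
By \eqref{wD}, we get first \(\|w\|_\lambda\le C\eps\) and then \(\E|X'_t-X_t|\le C\eps e^{\lambda t}\). Since \(X\) and \(X'\) use the same control, this proves stability.
\end{proof}

\section{Counterexamples to Lipschitz continuity}\label{SecLower}
\subsection{An instability criterion}
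Our examples are obtained by adding a small mean-field feedback to an ordinary diffusion. Condition (iii) below plays the role of a linear instability condition, as in \cite{Cormier}. We choose the feedback so that one observable solves a linear equation exactly, which avoids any linearization argument.

\begin{lemma}\label{LemmaFeedback}
Let \(\lambda>0\), and let \(b_0:\R^d\to\R^d\) satisfy \(\Lip(b_0)<K\) and \(\|b_0\|_\infty<M\). Put \(\LL:=b_0\cdot\nabla+\frac{\nu^2}2\operatorname{tr}\nabla^2\), and let \((\bar\mu_t)\) be the laws of the diffusion with generator \(\LL\) and initial law \(\bar\mu\in\PPtwo\). Let \(u\in C^2(\R^d)\) have bounded first and second derivatives. Let \(\zeta\) be a Lipschitz vector field with \(|\zeta|\le1\), and set \(\psi:=\zeta\cdot\nabla u\). Suppose that:
\begin{enumerate}
\item[(i)] the function \(\varphi:=\lambda u-\LL u\) is \(1\)-Lipschitz;
\item[(ii)] \(\bar\mu_t(u)\) and \(\bar\mu_t(\psi)\) do not depend on \(t\);
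\item[(iii)] \(L\,\bar\mu(\psi)>1\).
\end{enumerate}
Then there exists a \(\lambda\)-example.
\end{lemma}
\begin{proof}
After subtracting a constant from \(u\), we have \(\bar\mu_t(u)=0\). Differentiating in \(t\) gives \(\bar\mu_t(\LL u)=0\), hence \(\bar\mu_t(\varphi)=0\). Fix \(\psi_*\in(1/L,\bar\mu(\psi))\). For \(0<\delta<\bar\mu(\psi)-\psi_*\), define
\begin{gather*}
\gamma(\mu):=\frac{[\mu(\varphi)]_\delta}{\max\{\mu(\psi),\psi_*\}},\qquad b(x,\mu):=b_0(x)+\gamma(\mu)\zeta(x),\\
f(\mu):=\min\big\{\delta,\ |\mu(u)|+|\mu(\varphi)|+|\mu(\psi)-\bar\mu(\psi)|\big\}.
\end{gather*}
The function \(f\) is bounded and \(W_1\)-Lipschitz. We have \(|\gamma|\le\delta L\), and the \(W_1\)-Lipschitz constant of \(\gamma\) is at most \(1/\psi_*+\delta\Lip(\psi)/\psi_*^2\). We fix \(\delta\) so small that \Hlip{} holds with the constants \(K,L,M\).

Both \(\gamma\) and \(f\) vanish along \((\bar\mu_t)\). This flow is therefore the solution to the McKean-Vlasov equation starting from \(\bar\mu\), and \(v(\bar\mu)=0\).

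Let \(\xi\) have law \(\bar\mu\), and let \(\mu^\eps\) be the law of \(\xi+\eps\zeta(\xi)\). Then \(W_2(\mu^\eps,\bar\mu)\le\eps\) and, for small \(\eps\),
\[
\mu^\eps(u)=\eps\bar\mu(\psi)+O(\eps^2)\ge\eps\psi_* .
\]
Let \((\mu_t)\) be the flow starting from \(\mu^\eps\), and let \(\tau:=\inf\{t:f(\mu_t)=\delta\}\). For \(t<\tau\) we have \(|\mu_t(\varphi)|<\delta\) and \(\mu_t(\psi)>\psi_*\). Hence \(\gamma(\mu_t)\mu_t(\psi)=\mu_t(\varphi)\), and It\^o's formula gives
\[
\frac d{dt}\mu_t(u)=\mu_t(\LL u)+\gamma(\mu_t)\mu_t(\psi)=\lambda\,\mu_t(u).
\]
Thus \(\eps\psi_*e^{\lambda t}\le\mu_t(u)<\delta\) for \(t<\tau\). For small \(\eps\), it follows that \(e^{-\lambda\tau}\ge\eps\psi_*/\delta\).

Finally, \(W_1(\mu_s,\mu_t)\le M|t-s|+\nu\sqrt{d|t-s|}\). So \(f(\mu_t)\ge\delta/2\) on \([\tau,\tau+t_0]\), for some \(t_0>0\) independent of \(\eps\). As \(f\ge0\),
\[
v(\mu^\eps)\ge\frac{\delta t_0}2\,e^{-\beta t_0}\Big(\frac{\eps\psi_*}\delta\Big)^{\beta/\lambda}.\qedhere
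\]
\end{proof}

\begin{example}\label{ExampleMean}
Take \(b_0=0\), \(u(x)=x_1/\lambda\), \(\zeta=(1,0,\dots,0)\) and any \(\bar\mu\). Then \(\varphi(x)=x_1\) and \(\psi=1/\lambda\). So a \(\lambda\)-example exists for every \(\lambda<L\).
\end{example}

\subsection{A shear flow with the optimal constant}
In the next construction, the first coordinate is close to an Ornstein-Uhlenbeck process and accumulates the perturbation. The second one moves at almost full speed, in the direction given by the sign of the first. This mechanism is familiar from dispersion in shear flows \cite{Taylor}. The optimal constant is reached when the relaxation rate of the first coordinate equals \(\lambda\).

\begin{proof}[Proof of Theorem \ref{ThmSharp}]
\textbf{1)} \emph{The profile.} Let \(\chi(y):=\tanh(ny)\) and
\[
\Psi(y):=\int_0^{+\infty}e^{-t}\,\E\Big[\chi\big(e^{-t}y+\sqrt{1-e^{-2t}}\,\NN\big)\Big]dt .
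\]
This is the Ornstein-Uhlenbeck resolvent of \(\chi\). It is odd, it is bounded together with all its derivatives, and it solves \(\Psi-\Psi''+y\Psi'=\chi\). By dominated convergence, \(\Psi(y)\to\pm1\) and \(\Psi''(y)\to0\) as \(y\to\pm\infty\). Hence \(y\Psi'(y)\to0\). Differentiating under the integral, we also obtain
\[
\E[\Psi'(\NN)]=\tfrac12\E[\chi'(\NN)]=\tfrac12\E[\NN\chi(\NN)]\ \xrightarrow{n\to\infty}\ \frac1{\sqrt{2\pi}} .
\]
For \(R\ge1\), the function \(\chi_R:=\Psi-\Psi''+[y]_R\Psi'\) is odd, bounded and Lipschitz, and it tends uniformly to \(\chi\) as \(R\to\infty\). Let \(\rho_R\) be the probability measure with density proportional to \(\exp(-\int_0^y[z]_R\,dz)\). It is symmetric, and it tends to the law of \(\NN\) in total variation.

Fix \(s\in(0,1)\) with \(s^2>\kappa^{3/2}\). Choosing first \(n\) and then \(R\) large, we achieve
\begin{equation}\label{Profile}
\rho_R(\Psi')\ge\frac{s\,\|\chi_R\|_\infty}{\sqrt{2\pi}}>0 .
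\end{equation}
These choices depend only on \(\kappa\).

\textbf{2)} \emph{The drift.} Put \(\lambda:=\kappa\lambda_0\), \(\ell:=\nu/\sqrt{2\lambda}\) and \(M':=sM/\|\chi_R\|_\infty\). Take \(\zeta:=(1,0,\dots,0)\) and
\[
b_0(x):=\Big(-\lambda\ell\,[x_1/\ell]_R,\ M'\chi_R(x_1/\ell),\ 0,\dots,0\Big),\qquad u(x):=\frac{x_2}\lambda+\frac{M'}{\lambda^2}\Psi(x_1/\ell).
\]
Then \(\|b_0\|_\infty\le\lambda\ell R+sM\) and \(\Lip(b_0)\le\lambda+M'\Lip(\chi_R)/\ell\). As \(L\to0\), we have \(\lambda\to0\), \(\lambda\ell\to0\) and \(\ell\to\infty\). So \(\|b_0\|_\infty<M\) and \(\Lip(b_0)<K\) for small \(L\).

We check the three conditions of Lemma \ref{LemmaFeedback}. Since \(\nu^2/(2\ell^2)=\lambda\), with \(y=x_1/\ell\) we find
\[
\lambda u-\LL u=x_2+\frac{M'}\lambda\big(\Psi-\Psi''+[y]_R\Psi'-\chi_R\big)(y)=x_2,
\]
which gives (i). Let \(\bar\mu\) be the law of \((\ell y_0,0,\dots,0)\), where \(y_0\) has law \(\rho_R\). The first coordinate of the diffusion is then stationary. The second one has mean zero at all times, because \(\rho_R(\chi_R)=0\). This gives (ii). Finally, by \eqref{Profile},
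\[
L\,\bar\mu(\psi)=\frac{LM'}{\lambda^2\ell}\,\rho_R(\Psi')\ge s^2\frac{LM}{\nu\sqrt\pi\,\lambda^{3/2}}=s^2\kappa^{-3/2}>1 .
\]
Hence a \(\kappa\lambda_0\)-example exists. Together with Theorem \ref{ThmUpper}, applied with \(S=\nu\sqrt d\), this shows that \(\kappa\lambda_0\le\beta_d^*\le\lambda_0+(1+d)L\) for small \(L\). The limit follows, since \(\kappa\) is arbitrary.
\end{proof}

\subsection{A periodic drift on the line}
The second construction works in every dimension. The agents move along the line, alternating between short intervals without drift, where they are sensitive to the perturbation, and long intervals which they cross at speed up to \(M\).

\begin{proposition}\label{PropLine}
There is a universal constant \(C_1\) with the following property. Let \(d\ge1\), \(K,L,M,\nu>0\) and \(0<\lambda<K\). Set \(G:=M/(\nu\sqrt\lambda)\) and \(H:=(\lambda/K)\log G\). If
\begin{equation}\label{LineCondition}
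G>1\qquad\text{and}\qquad\frac{LG}\lambda\cdot\frac{e^{-H}}{1+H}>C_1,
\end{equation}
then there exists a \(\lambda\)-example.
\end{proposition}
\begin{proof}
We verify the hypotheses of Lemma \ref{LemmaFeedback}, after three reductions. First, we may take \(d=1\), leaving the other coordinates without drift. Second, the conditions of the proposition persist if \(K\) and \(M\) are slightly decreased, so it suffices to have \(\Lip(b_0)\le K\) and \(|b_0|\le M\). Third, let \(\ell:=\nu/\sqrt\lambda\). If \((b_0,u,\zeta)\) works with rate \(1\) and constants \((K/\lambda,L/\lambda,G,1)\), then
\[
\big(\lambda\ell\,b_0(\cdot/\ell),\ \lambda^{-1}\ell\,u(\cdot/\ell),\ \zeta(\cdot/\ell)\big)
\]
works with rate \(\lambda\) and constants \((K,L,M,\nu)\), the initial law being dilated by \(\ell\). We thus assume that \(\lambda=\nu=1\), \(K>1\), \(M=G>1\) and \(H=K^{-1}\log M\). Below, \(c\) and \(C\) are positive universal constants.

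Define
\[
\varphi(x):=\big(\operatorname{dist}(x,8M\mathbb Z)-1\big)^+,\qquad b_0:=\min\{M,K\varphi\}.
\]
These functions are even and \(8M\)-periodic, and they vanish on \([-1,1]\). Let \(X\) be the diffusion with generator \(\LL\), and let \(u(x):=\int_0^{+\infty}e^{-t}\,\E_x[\varphi(X_t)]\,dt\). This is the periodic \(C^2\) solution to \(u-\LL u=\varphi\), so (i) holds.

\textbf{1)} \emph{The stationary density.} The periodic function
\[
q(x):=2\int_0^{+\infty}\exp\bigg(-2\int_x^{x+y}b_0(z)\,dz\bigg)dy
\]
solves \(b_0q-\frac12q'=1\). We have \(b_0\ge1\) outside one interval of length \(4\) per period. So the inner integral is at least \(y/2-4\), and \(q\le2e^8\). Moreover \(q\ge2\) on \([-1,0]\).

Let \(I\) be \([2,4M]\) or \([-4M,-2]\). On \(I\), the function \(1/b_0\) is monotone with values in \((0,1]\). An integration by parts gives
\[
\int_Iq=\int_I\frac1{b_0}+\frac12\int_I\frac{q'}{b_0}\le\int_2^{4M}\Big(\frac1M+\frac1{K(x-1)}\Big)dx+\|q\|_\infty\le H+C .
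\]
Consequently,
\begin{equation}\label{qInt}
\int_{-4M}^1q\le H+C,\qquad\int_{-4M}^{4M}q\le C(1+H).
\end{equation}
Let \(\bar\mu\) be the probability measure on \([-4M,4M]\) with density proportional to \(q\). The flux \(b_0q-\frac12q'\) is constant, so \(\bar\mu\) is invariant for \(X\) modulo \(8M\). Hence (ii) holds for every periodic \(\zeta\).

\textbf{2)} \emph{A lower bound for \(u\).} Starting from \(4M\), we have \(\E[\varphi(X_t)]\ge(4M-1)-(M+1)\ge M\) for \(t\le1\). Thus \(u(4M)\ge M/2\).

Now let \(x\in[-1,0]\) and let \(\tau\) be the hitting time of \(4M\). Since \(b_0\) is even, the increasing function \(\Theta(x):=\int_0^xq(-y)\,dy\) satisfies \(\LL\Theta=1\). By optional stopping and \eqref{qInt},
\[
\E_x[\tau]\le\Theta(4M)-\Theta(x)\le H+C .
\]
The strong Markov property and Jensen's inequality now give
\[
u(x)\ge\E_x[e^{-\tau}]\,u(4M)\ge cMe^{-H}.
\]

\textbf{3)} \emph{Conclusion.} On \([-1,0]\) the equation for \(u\) reads \(u''=2u\). Therefore
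\[
\int_{-1}^0|u'|\ge\int_{-1}^{-1/2}\big(u'(x+\tfrac12)-u'(x)\big)dx\ge cMe^{-H}.
\]
Using \(q\ge2\) on this interval and \eqref{qInt}, we obtain \(\bar\mu(|u'|)\ge Me^{-H}/(C_1(1+H))\) for a universal \(C_1\). Condition \eqref{LineCondition} then implies \(L\bar\mu(|u'|)>1\). So (iii) holds with \(\zeta:=[nu']_1\) for large \(n\).
\end{proof}

\section{The critical rate and the HJB equation}\label{SecHJB}
\subsection{Matching the bounds}
\begin{proof}[Proof of Theorem \ref{ThmAll}]
By Proposition \ref{PropEnlargement} and Lemma \ref{LemmaStable}, we have \(\beta_d^*\le\lambda\) whenever \(\mathcal R(\lambda,T)<1\) for some \(T>0\).

\textbf{1)} \emph{Upper bound in \eqref{TwoSided}.} If \(\lambda>K+L\), then \(\mathcal R(\lambda,T)\to L/(\lambda-K)<1\) as \(T\to\infty\). So \(\beta^*_d\le K+L\), which settles the cases \(\Lambda=K\) and \(K\le16L\).

In the remaining case, take \(\lambda:=16(L+\Lambda)\) and \(T:=K^{-1}\log(K/(4L))\). Since \((r/4)^3\ge e+r\) for \(r\ge16\), we have \(T\ge T_*/3\). Furthermore, \(\lambda_0=(e^{\Lambda T_*}-1)/T_*\le\Lambda e^{\Lambda T_*}\). Using \((1+r)e^{-r}\le2e^{-r/2}\), we get
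\[
\mathcal R(\lambda,T)\le\frac14+\frac1{16}+16\Big(\frac{e^{\Lambda T_*}}{16}\Big)^{3/2}e^{-8\Lambda T_*/3}\le\frac9{16}.
\]

\textbf{2)} \emph{Lower bound in \eqref{TwoSided}.} Let \(n:=\max\{6,C_1+1\}\), \(c_0:=1/(2n+2)\) and \(\lambda:=\Lambda/n\). If \(\lambda\le L\), then \(c_0(L+\Lambda)\le L/2\) and Example \ref{ExampleMean} applies.

Suppose that \(\lambda>L\). Then \(\lambda\ge c_0(L+\Lambda)\) and \(\lambda\le K/6\), so it suffices to check \eqref{LineCondition}. We have
\[
\frac{\lambda_0}\lambda\ge\frac{e^{\Lambda T_*}-1}{\lambda T_*}\ge n\,e^{\Lambda T_*/2}\ge n\,e^{2\lambda T_*}.
\]
Put \(y:=LG/\lambda=\sqrt\pi\,(\lambda_0/\lambda)^{3/2}>1\). Then \(G=y\lambda/L>1\) and \(H\le\lambda T_*+\frac16\log y\). Therefore
\[
\frac{y\,e^{-H}}{1+H}\ge y\,e^{-2H}\ge y^{2/3}e^{-2\lambda T_*}\ge\frac{\lambda_0}\lambda\,e^{-2\lambda T_*}\ge n>C_1 .
\]

\textbf{3)} \emph{Proof of \eqref{SmallNoise}.} Let \(L=\nu^p\), fix \(\lambda\in(0,K)\) and set \(p':=p-1+\lambda/K\). If \(p'<0\), the product in \eqref{LineCondition} is of order \(\nu^{p'}/\log(1/\nu)\). It tends to \(+\infty\), so \(\beta_d^*\ge\lambda\) for small \(\nu\). If \(p'>0\), take \(T:=K^{-1}\log(1/\nu)\). Then \(\mathcal R(\lambda,T)=O(\nu^{p'}\log(1/\nu))\) tends to \(0\), so \(\beta_d^*\le\lambda\) for small \(\nu\).
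\end{proof}

\begin{remark}
Consider the uncontrolled equations satisfying \Hlip{} and \Hadd. Let \(\lambda^*_d\) be the infimum of the rates \(\lambda>0\) such that each of them satisfies an estimate \(W_1(\mu_t,\mu'_t)\le Ce^{\lambda t}W_1(\mu_0,\mu'_0)\). Such an estimate follows from \(\lambda\)-stability. In a \(\lambda\)-example it fails for every smaller rate, since otherwise \(v\) would be Lipschitz for some \(\beta<\lambda\). Hence Theorems \ref{ThmSharp} and \ref{ThmAll} also hold with \(\lambda_d^*\) in place of \(\beta_d^*\). \qed
\end{remark}

\subsection{Existence and non-existence of Lipschitz solutions}
The HJB equation associated with \eqref{Value} is
\begin{align}\label{HJB}
\beta v(\mu)=\int_{\R^d}\sup_{a\in A}\Big\{&f(x,\mu,a)+b(x,\mu,a)\cdot\partial_\mu v(\mu)(x)\nonumber\\
&+\tfrac12\operatorname{tr}\big(\sigma\sigma^T(x,a)\,\partial_x\partial_\mu v(\mu)(x)\big)\Big\}\,\mu(dx),
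\end{align}
with viscosity solutions understood as in Definitions 5.6--5.8 in \cite{Ruda}. Assume \Hlip, and assume that \(\sigma\) is of class \(C^2\) in \(x\), with bounded first and second derivatives. We use two facts from \cite{Ruda}, which are needed only in this subsection. For every \(\beta>0\), the function \(v\) is a viscosity solution to \eqref{HJB} (Theorem 5.10). For every \(\beta>0\), any bounded \(W_1\)-Lipschitz viscosity solution coincides with \(v\). The second fact is what the proof of Theorem 5.14 establishes: the size of \(\beta\) serves there only to ensure that \(v\) itself is Lipschitz.

\begin{corollary}
\begin{enumerate}
\item[]
\item[(i)] Under the assumptions above and \Hell, equation \eqref{HJB} has exactly one bounded \(W_1\)-Lipschitz viscosity solution for every \(\beta>\lambda_1\). Under \Hadd, the same holds for every \(\beta>17(L+\Lambda)\).
\item[(ii)] For all \(d\geq1\) and \(K,L,M,\nu>0\), there are data satisfying \Hlip{} and \Hadd{} for which \eqref{HJB} has no bounded \(W_1\)-Lipschitz viscosity solution when \(0<\beta<c_0(L+\Lambda)\). If \(d\ge2\), \(\kappa\in(0,1)\) and \(L\) is sufficiently small, the same holds with \(\kappa\lambda_0\) in place of \(c_0(L+\Lambda)\).
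\end{enumerate}
\end{corollary}
\begin{proof}
By the two facts above, a solution in this class exists if and only if \(v\) is \(W_1\)-Lipschitz, and it is then unique. It remains to apply Theorems \ref{ThmUpper}, \ref{ThmSharp} and \ref{ThmAll}.
\end{proof}

\begin{remark}
In our examples the data do not depend on the control, so \eqref{HJB} is linear. The upper bounds hold for every action space. Thus the presence of a control does not change the order of the critical rate, nor its leading constant for weak interactions in dimension \(d\ge2\). \qed
\end{remark}

\appendix
\section{Upper bounds: technical results}\label{App}
\begin{proof}[Proof of Lemma \ref{LemmaWeak}]
Approximate \(\alpha'\) in \(L^2\) by adapted step processes, and compose them with a Borel nearest-point projection on \(A\). This gives \(A\)-valued adapted step processes \(\alpha^n\) converging to \(\alpha'\) in measure. Let \(X^n\) be the corresponding solutions starting from \(X'_0\). By Gronwall's lemma, \(\sup_{t\le T_0}\E'|X^n_t-X'_t|^2\) is at most a constant times
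\[
\E'\int_0^{T_0}\Big(|b(X'_t,\mu'_t,\alpha^n_t)-b(X'_t,\mu'_t,\alpha'_t)|^2+|\sigma(X'_t,\alpha^n_t)-\sigma(X'_t,\alpha'_t)|^2\Big)dt .
\]
This tends to \(0\) by dominated convergence, and so the gains converge. We may therefore assume that \(\alpha'=a_j\) on \((t_j,t_{j+1}]\), for a finite deterministic partition, where \(a_j\) is measurable at time \(t_j\).

Split \(U\) into independent uniform variables \(U_{-1},U_0,U_1,\dots\), and let \(\xi\) be a function of \(U_{-1}\) with law \(\mu'_0\). Suppose that \(\hat a_0,\dots,\hat a_{j-1}\) have been defined so that \((\xi,B,\hat a_0,\dots,\hat a_{j-1})\) has the law of \((X'_0,B',a_0,\dots,a_{j-1})\). By the transfer theorem (Theorem 6.10 in \cite{Kallenberg}), there is a Borel function \(\hat a_j\) of \((\xi,B_{\cdot\wedge t_j},\hat a_0,\dots,\hat a_{j-1},U_j)\) such that
\[
(\xi,B_{\cdot\wedge t_j},\hat a_0,\dots,\hat a_j)\quad\text{and}\quad(X'_0,B'_{\cdot\wedge t_j},a_0,\dots,a_j)
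\]
have the same law. On both spaces, the Brownian increments after \(t_j\) are independent of these variables. So the equality in law extends to the whole Brownian path, and the induction continues.

We obtain a control in \(\Adm\), which we extend by a constant after \(T_0\). By strong uniqueness, it has the same gain as \(\alpha'\) on \([0,T_0]\). Its total gain is at most \(v(\mu'_0)\), and its gain after \(T_0\) is at least \(-\|f\|_\infty e^{-\beta T_0}/\beta\).
\end{proof}

\begin{lemma}\label{LemmaContinuity}
The map \(\eta\mapsto(\Prob_{X'_t})_{t\le T_0}\) defined in the proof of Proposition \ref{PropEnlargement} is continuous on \(\KK\).
\end{lemma}
\begin{proof}
Let \(\eta^n\to\eta\) in \(\KK\), and mark with the index \(n\) the objects associated with \(\eta^n\). The process \(Y\) does not depend on the flow. By \eqref{EqD} and Gronwall's lemma, it is enough to show that \(F^n\to F\) in \(L^1([0,T_0]\times\Omega)\). For this purpose we may pass to subsequences.

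By \eqref{ThetaBounds}, \(\theta^n\to\theta\) uniformly. Along a subsequence, \(Z^n/Z\to1\) uniformly on \([0,T_0]\), almost surely. This ratio is constant after \(T_0\), and the paths of \(Z\) are bounded. So \(Z^n\to Z\) uniformly on \([0,+\infty)\).

Let \(O:=\{(s,\omega):g(\omega)<s\le T_0\}\). On \(O\) we have \(\sup_{r\ge s}Z_r<\bar Z_s\), because \(Z\) is continuous and tends to \(0\). The same strict inequality then holds for \(Z^n\) when \(n\) is large, which implies \(g^n<s\). Hence \(F^n\to F\) almost everywhere on \(O\).

The process \(F\) vanishes outside \(O\). By dominated convergence, since \(\big||F^n-F|-|F^n|\big|\le|F|\),
\[
\|F^n-F\|_{L^1}-\|F^n\|_{L^1}\longrightarrow-\|F\|_{L^1}.
\]
On the other hand, \eqref{FNorm} gives \(\|F^n\|_{L^1}=\nu\|\theta^n\|_{L^1}\to\nu\|\theta\|_{L^1}=\|F\|_{L^1}\). Thus \(\|F^n-F\|_{L^1}\to0\).
\end{proof}

\end{document}
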